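# Locating Nodes Across Multiple Sparse Inhomogeneous Random Graphs: Fundamental Limits of List Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which nodes can be located across $m$ correlated stochastic block models of constant average degree. The number of graphs, the number of blocks and the subsampling probability $s\in(0,1)$ are fixed. All connection constants are positive, and the degree parameter lies outside a countable set.

The nodes obey a dichotomy, governed by a combinatorial object that we call the joint core. Inside it, apart from an arbitrarily small fraction, the counterpart of a node in another graph can be confined to a list of bounded size. Outside it, lists of size $n^{1-\varepsilon}$ find only $o(n)$ counterparts, even when all community labels and $o(n)$ seeds are given. We compute the size of the joint core by a finite-dimensional variational formula, and so obtain the optimal fraction of located nodes.

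For $m\ge3$, whenever this fraction is positive, it exceeds the fraction reached by pairwise matching followed by transitive closure. For Erdős–Rényi graphs with $m\geq 3$, it jumps from zero to a positive value at a density where no two of the graphs can be partially matched on their own.

## 1 Introduction

The same people appear in many social networks, and related proteins appear in the interaction networks of many species. Graph alignment asks for the hidden correspondence between such networks. When average degrees are bounded, a positive fraction of the nodes are isolated, so exact recovery is impossible. The natural questions are then which nodes can be identified, and how many.

For privacy, the relevant quantity is the size of the set in which a node hides. A user who has been narrowed down to ten accounts has little protection. This work distinguishes the nodes that hide among boundedly many candidates from those that hide among $n^{1-o(1)}$, and shows that there is essentially nothing in between.

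### 1.1 Related Work

For two Erdős–Rényi (ER) graphs in the subsampling model [PG11], Ganassali, Massoulié and Lelarge [GML21] bounded the recoverable fraction by the size of the giant component of the intersection graph. Ding and Du [DD23] found the partial recovery threshold, sharpening [WXY22], and Du [Du25] related the optimal fraction to balanced loads. Partial recovery for two inhomogeneous graphs is studied in [RS23, Vas26].

For $m$ graphs, Ameen and Hajek [AH24] match pairs of graphs and combine the results by transitive closure. They prove that this attains the exact recovery threshold for ER graphs of logarithmic degree; see also [RZ24]. They ask how far the number of matched nodes can be boosted when only partial recovery is possible.

Vassaux and Massoulié [VM25] proved that partial alignment of $m$ ER graphs with parent degree $\lambda$ is impossible when $\lambda s(1-(1-s)^{m-1})<1$, and conjectured that this is sharp. Further converse bounds appear in [AH26]. These works do not determine the recoverable nodes or their number for $m\ge 3$.

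Our combinatorial tools come from Stallings folding [Sta83]. The existence of the joint core is a graph counterpart of a theorem of Jaikin-Zapirain [JZ24], by which the overgroups of minimal rank of a finitely generated subgroup of a free group form a lattice. Polymatroids and entropy on Stallings graphs, closely related to Lemma 8, are studied in [PFG26]. We give direct proofs of the versions we need, using a tower argument in the spirit of [How81]. The entropy calculation uses the Aizenman–Sims–Starr scheme [ASS03] and the pinning idea of [Mon08, CKPZ18].

### 1.2 Contributions

For sparse block models with positive connection constants, and outside a countable set of densities, we identify the locatable nodes (Theorems 1 and 2) and count them (Theorem 3). This gives the limit of all boosting schemes for list recovery. Theorem 5 shows that transitive closure falls short of this limit.

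The results are information-theoretic, and our estimator is not efficient. For estimators that make one guess per node, we obtain an upper bound and decide when a positive fraction is attainable. We do not find their exact optimum.

## 2 Model

Fix $m\ge2$, $s\in(0,1)$ and $\lambda>0$. Partition $[n]$ into blocks $V_1,\dots,V_q$ with $|V_a|/n\to\alpha_a>0$, and fix a symmetric matrix $\kappa$ with positive entries. The parent graph joins $u\in V_a$ and $v\in V_b$ independently with probability $\lambda\kappa_{ab}/n$.

Each of $G_1',\dots,G_m'$ keeps every parent edge independently with probability $s$. We observe $X=(G_1,\dots,G_m)$, where $G_k$ is $G_k'$ relabeled by an independent uniform permutation $\pi_k$. We call $\pi_k(v)$ a *copy* of $v$, and speak likewise of copies of edges. The union of the $G_k'$, with each edge $e$ *marked* by $S_e=\{k:e\in G_k'\}$, is denoted by $U$.

A *list estimator* of size $L$ assigns, for all $i\ne j$, a list of at most $L$ nodes of $G_j$ to each node of $G_i$. It *finds* the triple $(v,i,j)$ if the list of $\pi_i(v)$ contains $\pi_j(v)$.

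**Notation.** Partitions of $[m]$ are ordered by refinement, with join $\vee$, meet $\wedge$, least element $\mathbf 0$ and greatest element $\mathbf 1$. We write $i\sim j$ when $i$ and $j$ lie in one class. The rank $r(P)$ is $m$ minus the number of classes. The partition $P|_S$ keeps the relations of $P$ inside $S$ and makes all other indices singletons. "Whp" means with probability $1-o(1)$.

## 3 Main Results and Algorithms

A *state* on a marked graph assigns a partition $P_v$ of $[m]$ to every node $v$. States are ordered nodewise. Define

$$f(P)=\sum_{e=uv}r\big((P_u\wedge P_v)|_{S_e}\big)-\sum_v r(P_v),\qquad F(U)=\max_P f(P).$$

If the copies of each node are glued according to $P$, then $f(P)$ is the number of edges saved minus the number of nodes saved.

**Definition (Joint core).** The joint core $C(U)$ is the largest state that maximizes $f$; it exists by Lemma 7. A triple $(v,i,j)$ with $i\neq j$ is *in the core* if $i\sim j$ in $C(U)_v$.

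For $m=2$, the core consists of the components of $G_1'\wedge G_2'$ that contain a cycle.

The theorems concern *regular* values of $\lambda$, defined in Lemma 11. For given $m,s,\alpha,\kappa$, all but countably many $\lambda$ are regular.

### 3.1 List recovery: Positive results

**Theorem 1.** Let $\lambda$ be regular and $\varepsilon>0$. There is a list estimator, of size bounded independently of $n$, that misses at most $\varepsilon n$ triples of the core in expectation for all large $n$.

The estimator lists the candidates whose posterior probability exceeds a small constant. It uses the model parameters, but neither community labels nor seeds.

### 3.2 List recovery: Negative results

**Theorem 2.** Let $\lambda$ be regular and $\varepsilon>0$. Every list estimator of size $n^{1-\varepsilon}$ finds $o(n)$ triples outside the core in expectation. This remains true if the estimator is also given any function of $(U,\pi)$ with $n^{o(n)}$ possible values.

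Such side information can contain all community labels and the copies of any $o(n)$ nodes. By symmetry within blocks, it also covers the convention of [AH24], in which $G_1$ is not relabeled.

### 3.3 The optimal fraction

Let $\mu=(\mu_a)_{a\le q}$ be distributions on the partitions of $[m]$. Give a root in block $a$ an independent $\mathrm{Pois}(\lambda\kappa_{ab}\alpha_b)$ number of children in each block $b$. A child $k$ in block $b$ independently receives a partition $M_k\sim\mu_b$, and a set $S_k$ that contains each index independently with probability $s$.

Put $M=\bigvee_k M_k|_{S_k}$ and let $\Psi(\mu)_a$ be its law. Define

$$\mathcal B(\mu)=\sum_a\alpha_a\,\mathbb E_a\Big[\tfrac12\sum_k r(M|_{S_k})-r(M)\Big].$$

Let $\mathcal M$ be the set of maximizers of $\mathcal B$ among the fixed points of $\Psi$, and put

$$x_a(\lambda)=\max_{\mu\in\mathcal M}\mu_a(1\sim2),\qquad x(\lambda)=\sum_a\alpha_ax_a(\lambda).$$

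**Theorem 3.** For every $\lambda$, $F(U)/n$ converges in probability to $\Phi(\lambda)=\max_{\mu=\Psi(\mu)}\mathcal B(\mu)$. If $\lambda$ is regular and $i\ne j$, then the fraction of $v\in V_a$ with $(v,i,j)$ in the core converges in probability to $x_a(\lambda)$.

**Corollary 4.** Let $\lambda$ be regular. Let $\rho_n(L)$ be the largest expected fraction of nodes $v$ for which an estimator of size $L$ finds $(v,1,2)$. If $L_n\to\infty$ and $L_n\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $\rho_n(L_n)\to x(\lambda)$. Moreover, $\limsup\rho_n(1)\le x(\lambda)$, and $\liminf\rho_n(1)>0$ if and only if $x(\lambda)>0$.

This follows from Theorems 1–3 and the inequality $\rho_n(1)\ge\rho_n(L)/L$.

### 3.4 Comparison with transitive closure

Following [AH24], define a transitivity graph $\mathcal H(v)$ on $[m]$. Join $k$ and $l$ when $v$ lies in the core of the pair $G_k',G_l'$. By the case $m=2$ of our theorems, these are the relations that optimal pairwise lists provide. Transitive closure adds the pairs that are connected in $\mathcal H(v)$.

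**Theorem 5.** Let $m\ge3$.

(a) If $\lambda$ is regular and $x(\lambda)>0$, then in expectation $\Omega(n)$ nodes $v$ have $(v,1,2)$ in the core although $\mathcal H(v)$ has no edges.

(b) For ER graphs ($q=1$, $\kappa=1$), the number $\lambda_c=\inf\{\lambda:\Phi(\lambda)>0\}$ satisfies

$$\frac1{s(1-(1-s)^{m-1})}<\lambda_c<\frac1{s^2}.$$

There is $x_0>0$ such that, for regular $\lambda$, we have $x(\lambda)=0$ if $\lambda<\lambda_c$ and $x(\lambda)\ge x_0$ if $\lambda>\lambda_c$.

For regular $\lambda\in(\lambda_c,1/s^2)$, no pair of graphs can be partially matched on its own [GML21], yet a positive fraction of nodes can be located jointly. As a by-product, the lower bound on $\lambda_c$ shows that the condition conjectured in [VM25] is not sufficient when $m\ge3$. Theorem 5 is proved in Appendix B.

## 4 Preliminaries: On the Joint Core of a Marked Graph

This section is deterministic. Graphs are finite marked multigraphs without loops.

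### 4.1 On closed states

A state is *closed* if $P_u|_{S_e}=P_v|_{S_e}$ for every edge $e=uv$. A *seed* merges two classes at one node. A *propagation* along $e=uv$ takes a pair in $S_e$ that is related at $u$ but not at $v$, and merges its classes at $v$. Repeated propagation leads to $\mathrm{cl}(P)$, the least closed state above $P$. We use three facts.

**(F1)** A seed lowers $f$ by at most one. A propagation does not lower $f$, because it gains at least one on its edge.

**(F2)** For closed $P<Q$, put $d_v=r(Q_v)-r(P_v)$ and $d_e=r(Q_v|_{S_e})-r(P_v|_{S_e})$ for $v\in e$. Then $d_e\le d_v$ and $f(Q)-f(P)=\sum d_e-\sum d_v$. If the edges with $d_e>0$ form a forest, then $f(Q)<f(P)$. To see this, root the forest and charge each edge to its child.

**(F3)** Let $\Gamma(U,P)$ have one vertex for each class of each $P_v$. For each $e=uv$ and $k\in S_e$, it has an edge joining the classes of $k$ at $u$ and at $v$. If $U$ is a forest, then $i\sim j$ in $\mathrm{cl}(P)_v$ exactly when the classes of $i$ and $j$ at $v$ are connected in $\Gamma(U,P)$.

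To prove (F3), note that a propagation merges vertices that are already connected, so we may assume that $P$ is closed. A nonempty walk from a class at $v$ to a class at $v$ must somewhere cross a copy of an edge and return at once along a copy of the same edge. By closedness these two steps can be deleted. Induct on the length.

### 4.2 On seeding in covers

An *$N$-cover* replaces each node by $N$ nodes, and each edge by a perfect matching with the same mark. States lift to covers, and lifting multiplies $f$ by $N$.

Let $P\le Q$ with $Q$ closed. Define $\sigma(P,Q)$ as the infimum of $k/N$ over all $N$-covers in which $k$ seeds, followed by closure, turn the lift of $P$ into the lift of $Q$. It has the following properties.

- **(S1)** $\sigma(P,R)\le\sigma(P,Q)+\sigma(Q,R)$, by passing to a common cover.
- **(S2)** Suppose that $\sigma(P,Q)=0$ on a subgraph of $U$, and that $K$ is a state on $U$ with $K\ge P$ on that subgraph. Then $\sigma(K,\mathrm{cl}(K\vee Q))=0$ on $U$, because every cover of a subgraph extends to $U$.
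- **(S3)** $f(Q)\ge f(P)-\sigma(P,Q)$, by (F1).

By (S1) and (S2), there is a largest closed $R\le Q$ with $\sigma(P,R)=0$. Call it $\mathrm{sat}_Q(P)$. This operation is idempotent, and its value increases with $P$ and with the graph.

**Lemma 6.** If $P<Q$ are closed and $f(Q)\ge f(P)$, then $\mathrm{sat}_Q(P)\ne P$.

*Proof.* We induct on $\sum_v d_v^2$, over all graphs at once. Delete the edges with $d_e=0$ and the nodes with $d_v=0$. If a closed $R$ with $P<R<Q$ has $f(R)\ge f(P)$, apply the induction hypothesis to $(P,R)$. We may therefore assume that

$$f(R)\le f(Q)\quad\text{for all closed }R\text{ with }P\le R\le Q.\tag{1}$$

By (F2), some edge $e_0=u_0v_0$ lies on a cycle. Take copies of $U-e_0$ at levels $\ell\in\mathbb Z$, and join $(u_0,\ell)$ to $(v_0,\ell+1)$ by a copy of $e_0$. Let $I$ be the state equal to $Q$ at levels $\ell\le0$ and to $P$ at the other levels. Compute $\mathrm{sat}_Q(I)$ on the levels $[-L,L]$, and let $K$ be the increasing limit as $L\to\infty$.

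The state $K$ is closed. Shifting $I$ up one level increases it, so $K(\ell-1)\ge K(\ell)$. Hence $K(\ell)=Q$ for $\ell\le0$, and $K(\ell)=R$ for all $\ell\ge\ell_0$, for some $\ell_0\geq 1$ and some closed state $R$ on $U$.

*Case 1: $R=Q$.* For some $L$, the saturation on $[-L,L]$ equals $Q$ at level 1. Take the levels modulo a large $N$. Use $O(L)$ seeds to bring $L+1$ consecutive levels to $Q$. By (S2), we can then advance one level at a time at no cost. Thus $\sigma(P,Q)=O(L/N)$ for every large $N$, and $\sigma(P,Q)=0$.

*Case 2: $R<Q$.* Put $K'(\ell)=K(\ell-1)$ and restrict to the levels $[0,\ell_0+1]$. There $K<K'$, and telescoping gives $f(K')-f(K)=f(Q)-f(R)$. This is nonnegative by (1).

The rank differences $d_{v,\ell}$ between $K$ and $K'$ satisfy $\sum_\ell d_{v,\ell}\le d_v$, so $\sum d_{v,\ell}^2\le\sum d_v^2$. Equality would force $R=P$, with each $v$ changing at a single level $\ell(v)$. Every edge has $d_e>0$, so some lift of it would join two changing nodes. Then $\ell(v_0)=\ell(u_0)+1$, while $\ell$ is constant along all other edges. This is impossible, since $e_0$ lies on a cycle.

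The induction hypothesis therefore gives $\mathrm{sat}_{K'}(K)\ne K$ on these levels. But for large $L$, $K$ agrees there with the saturation on $[-L,L]$. This contradicts idempotence and monotonicity, so Case 2 does not occur. $\square$

**Lemma 7.** The state $C(U)=\mathrm{sat}_{\mathbf 1}(\mathbf 0)$ is the largest maximizer of $f$. It is closed, and it increases when edges are added. Moreover, $\sigma(\mathbf 0,\mathbf 1)\le F(U)-f(\mathbf 1)$.

*Proof.* For any $P$, the state $P'=\mathrm{sat}_{\mathbf 1}(P)$ satisfies $P'\ge C(U)$ and $f(P')\ge f(P)$. By Lemma 6, $f(P')<f(C(U))$ unless $P'=C(U)$. So $C(U)$ is the largest maximizer. It is closed and monotone in the graph because it is a saturation.

Now start from $C(U)$, and repeatedly add one seed and saturate, until $\mathbf 1$ is reached. Each round has $\sigma$-cost at most one, and lowers $f$ by at least one by Lemma 6. $\square$

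### 4.3 An inequality for polymatroids

A *profile* is a monotone submodular function $h$ on the subsets of $[m]$, with $h(\emptyset)=0$ and $h(\{i\})=1$ for all $i$. Write $w(A)=|A|-h(A)$.

**Lemma 8.** Give each node $v$ a profile $h_v$. For $e=uv$, let $\delta_e=\max_{A\subseteq S_e}|h_u(A)-h_v(A)|$ and

$$\omega_e=\min\{w_u(S_e),w_v(S_e)\}-m^2\delta_e\,\mathbb 1\{|S_e|\ge3\}.$$

Then $\sum_e\omega_e-\sum_vw_v([m])\le F(U)$.

*Proof.* For a set $\mathcal A$ of pairs of indices, let $g_v(\mathcal A)$ be the minimum of $\sum_B(h_v(B)-1)$ over the partitions $\{B\}$ of $[m]$ that relate every pair of $\mathcal A$.

We use the theorem on Dilworth truncation [Sch03, Chapter 48]: if $\varphi$ is submodular, then so is $\mathcal A\mapsto\min\sum_k\varphi(\mathcal A_k)$, where the minimum is over partitions of $\mathcal A$ into nonempty parts. Take $\varphi(\mathcal A)=h_v(\bigcup\mathcal A)-1$. Merging two parts whose unions intersect does not increase the sum. Hence the truncation equals $g_v$, and $g_v$ is submodular.

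If all pairs of $\mathcal A$ lie in $S_e$, the nontrivial classes of a minimizing partition can be taken inside $S_e$. In that case

$$g_v(\mathcal A)\le h_v(S_e)-1,\qquad |g_u(\mathcal A)-g_v(\mathcal A)|\le m\delta_e/2.$$

Take an $N$-cover in which $k$ seeds and a sequence of propagations lead from $\mathbf 0$ to $\mathbf 1$. Record at each node the set $\mathcal A_v$ of pairs used there, and on each edge the set $\mathcal A_e$ of pairs propagated along it. A propagated pair is recorded at both endpoints, so $\mathcal A_e\subseteq\mathcal A_v$ for $v\in e$. We follow the quantity $\sum_vg_v(\mathcal A_v)$.

A seed raises it by at most one. Propagating a pair $p$ from $u$ to $v$ does not change the term of $u$. By submodularity it raises the term of $v$ by at most $g_v(\mathcal A_e\cup\{p\})-g_v(\mathcal A_e)$.

At most $|S_e|-1$ pairs are propagated along $e$. Replacing each increment by that of one fixed endpoint and telescoping, their total contribution is at most $|S_e|-1-\omega_e$. When $|S_e|=2$ there is at most one increment, so no replacement is needed.

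At the end, $g_v(\mathcal A_v)=m-1-w_v([m])$. Dividing by $N$ gives

$$\sum_v\big(m-1-w_v([m])\big)\le \frac kN+\sum_e\big(|S_e|-1-\omega_e\big).$$

Thus $\sum\omega_e-\sum w_v([m])\le\sigma(\mathbf 0,\mathbf 1)+f(\mathbf 1)$, and Lemma 7 completes the proof. $\square$

## 5 Proofs for Main Results

### 5.1 Intuition and the entropy of the observations

Describing an edge costs about $\log n$, and so does gluing two nodes. A state $P$ therefore shortens the description of $X$ by $f(P)\log n$. We show that the core gives the best possible compression. Theorem 2 follows, because useful lists outside the core would improve on it. It also follows that $X$ leaves only $n^{o(n)}$ plausible candidates for the core. For Theorem 1, we test these candidates on edges that have been held out.

We work with a Poisson version of the model. Nodes $u\in V_a$ and $v\in V_b$ are joined by $\mathrm{Pois}(\lambda_{ab}(S)/n)$ edges with mark $S\neq\emptyset$, where

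$$\lambda_{ab}(S)=\lambda\kappa_{ab}s^{|S|}(1-s)^{m-|S|}.$$

With probability bounded away from zero there are no parallel edges. Given this, the law is within $o(1)$ in total variation of the model in Section 2. It therefore suffices to prove Theorems 1–3 for this version. Lemmas 9 and 10 allow arbitrary symmetric intensities $\lambda_{ab}(S)\ge0$.

We use the following standard facts.

- Seen from a uniform node $o$, the graph $U$ converges locally to a marked multitype Poisson Galton–Watson tree $T$, which is unimodular.
- Balls of fixed radius have sizes with bounded moments. So few nodes lie near a small set of nodes.
- The Mecke formula holds: $\mathbb E\sum_{e\in U}\phi(U-e,e)$ is the integral of $\mathbb E\,\phi(U,e)$ against the intensity of $e$.

A *field* is a measurable profile-valued function $h(T,o)$ such that, almost surely, $h(T,o)$ and $h(T,u)$ agree on the subsets of $S_e$ for every edge $e=ou$. Its value is

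$$\mathrm{val}(h)=\mathbb E\Big[\tfrac12\sum_{e\ni o}w(S_e)-w([m])\Big].$$

Let $U^{a,t}$ be $U$ with additional edges of mark $\{1,2\}$ inside $V_a$, at intensity $t/n$ per pair.

**Lemma 9.** For every field $h$ and every $t\ge0$,

$$\liminf_n\frac{\mathbb EF(U^{a,t})}n\ge\mathrm{val}(h)+\frac t2\,\alpha_a^2\;\mathbb E\big[w(\{1,2\})\mid o\in V_a\big]^2.$$

*Proof.* Let $h^R$ be the conditional expectation of $h$ given the ball of radius $R$. It is a profile. Give each node the profile $h^R$ of its ball in $U$, or an arbitrary profile if the ball is not a tree. Apply Lemma 8 to $U^{a,t}$, and let $n\to\infty$ and then $R\to\infty$.

By martingale convergence and unimodularity, the errors $\delta_e$ on the edges of $U$ vanish on average. On the additional edges, use $\min(w,w')\ge ww'$ for $w,w'\in[0,1]$. $\square$

Let $\mathcal R(U)$ be the equivalence relation on observed nodes that relates $\pi_i(v)$ and $\pi_j(v)$ when $(v,i,j)$ is in the core. Put $\bar e=\frac12\sum_{a,b,S}\alpha_a\alpha_b\lambda_{ab}(S)|S|$.

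**Lemma 10.** The ratio $F(U)/n$ converges in $L^2$ to a constant $\Phi$. Both $H(X)$ and $H(X,\mathcal R(U))$ equal $(\bar e-\Phi+o(1))\,n\log n$. Consequently $\mathcal R(U)$ lies whp in a family, determined by $X$, of $n^{o(n)}$ relations.

The proof is in Appendix A.

### 5.2 Regular values

**Lemma 11.** For all but countably many $\lambda$, called *regular*, there are numbers $\xi_a$ with the following properties for all $a$ and all $i\ne j$.

(a) $\lim_n\mathbb EF(U^{a,t})/n=\Phi+\frac t2\alpha_a^2\xi_a^2+o(t)$ as $t\downarrow0$.

(b) Whp, every state with $f\ge F(U)-\eta n$ relates $i$ and $j$ on at most a fraction $\xi_a+o_\eta(1)$ of $V_a$, where $o_\eta(1)\to0$ as $\eta\to0$.

(c) The core relates $i$ and $j$ on a fraction of $V_a$ that tends to $\xi_a$ in probability.

(d) Delete each edge independently with probability at most $\delta$. The expected fraction of nodes at which the core changes tends to zero as $n\to\infty$ and then $\delta\to0$.

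*Proof.* By symmetry, take $(i,j)=(1,2)$. Let $\xi_a(U)$ be the fraction in (c). Adding an edge of mark $\{1,2\}$ raises $F$ by one if the core relates 1 and 2 at both endpoints, and otherwise leaves $F$ unchanged. Hence

$$\frac{d}{dt}\frac{\mathbb EF(U^{a,t})}{n}=\frac{\alpha_a^2}2\,\mathbb E\,\xi_a(U^{a,t})^2+o(1).$$

Let $\gamma^-(\lambda)$ and $\gamma^+(\lambda)$ be the lower and upper limits of $\mathbb E\,\xi_a(U)^2$. For $\lambda'>\lambda$ and small $t$, the graph $U^{a,t}$ can be coupled inside the model with parameter $\lambda'$. Monotonicity of the core gives

$$\gamma^+(\lambda)\le\frac{2}{t\alpha_a^2}\Big(\lim_n\frac{\mathbb EF(U^{a,t})}n-\Phi\Big)\le\gamma^-(\lambda').$$

Thus the one-sided limits $\gamma^-(\lambda-)$ and $\gamma^+(\lambda+)$ coincide outside a countable set. Call $\lambda$ regular if they coincide for every $a$, and denote the common value by $\xi_a^2$. This gives (a). It also gives (d), since deleting edges can only shrink the core.

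For (b), choose from $U$ a state with $f\geq F(U)-\eta n$ whose fraction $\xi$ is largest. Evaluating it on $U^{a,t}$ shows that whp

$$F(U^{a,t})\ge F(U)-\eta n+\big(\tfrac t2\alpha_a^2\xi^2-o(1)\big)n.$$

Now use Lemma 10 and (a), with $t=\sqrt\eta$. Finally, (b) and $\mathbb E\,\xi_a(U)^2\to\xi_a^2$ imply (c). $\square$

### 5.3 The local rule: Proof of Theorem 3

**Lemma 12.** For every $\lambda$ there are $\lambda_n\le\lambda$ with $\lambda_n\to\lambda$ such that the graph $U_*$ with parameter $\lambda_n$ has the following property. Fix $R$, and let $D$ be the set of edges incident to nodes at distance less than $R$ from a uniform node $o$. Then whp:

- $D$ is a tree;
- $C(U_*)$ and $C^0:=C(U_*-D)$ differ at $o(n)$ nodes;
- for every $D'\subseteq D$, the core of $U_*-D+D'$ agrees on the nodes of $D$ with the closure of $C^0$ along $D'$ alone.

*Proof.* Put $\ell_n=(\log\log n)^2$. The total rank $\sum_vr(C(U)_v)$ is monotone and at most $mn$. By the Mecke formula, the derivative of its mean in $\lambda$ is $\Omega(n)$ times the expected number of nodes changed by adding an edge with uniform endpoints and a uniform mark. So for some $\lambda_n\in[\lambda-\ell_n^{-1/2},\lambda]$, this expectation is $O(\ell_n^{1/2})$. Call an addition *bad* if it changes more than $\ell_n$ nodes. A uniform addition is bad with probability $o(1)$.

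Fix a marked tree, with edges $e_1,\dots,e_k$ in breadth-first order. Consider its copies in $U_*$ for which adding $e_j$ to $U_*-\{e_j,\dots,e_k\}$ is bad. By the Mecke formula, their expected number is at most

$$O(n)\;\mathbb E\big[N_u\,\mathbb 1\{\text{adding }uv\text{ is bad}\}\big].$$

Here $u$ and $v$ are uniform, and $N_u$ counts the copies of $e_1,\dots,e_{j-1}$ attached at $u$. By Cauchy–Schwarz this is $o(n)$. The shape of $D$ is tight, so whp $C(U_*)$ and $C^0$ differ on a set $Z$ of at most $|D|\ell_n$ nodes.

Let $Z_0$ be the component of $o$ in the subgraph induced by $Z$ and the nodes of $D$. Whp it is a tree, because its radius is $o(\log n)$.

In $U_*-D+D'$, compare the core with $\mathrm{cl}(C^0)$. The core is the larger state, and both equal $C^0$ outside $Z$. If they differed on $Z_0$, then replacing the core by $\mathrm{cl}(C^0)$ on $Z_0$ would raise $f$, by (F2). So they agree on $Z_0$.

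No new relation enters $Z_0$ from outside, since the neighboring nodes are unchanged. Also, $C^0$ is already closed on the subtrees of $Z_0$ that hang from $D$. By (F3), these subtrees add no relation on $D$. $\square$

*Proof of Theorem 3.* Let $\mu$ be a fixed point. Put independent partitions with laws $\mu_b$ at depth $R$ of $T$, and compute upward by $M_v=\bigvee_{u\text{ child of }v}M_u|_{S_{uv}}$. These laws are consistent in $R$, so they define partitions on all of $T$.

Let $h(T,o)(A)$ be the conditional expectation, given $T$, of the number of classes of $M_o$ that meet $A$. Seen from an edge with mark $S$, the two sides supply independent partitions $M$ and $M'$. Whichever endpoint is the root, its partition restricts on $S$ to $M|_S\vee M'|_S$. So $h$ is a field, and its value is $\mathcal B(\mu)$.

Lemma 9 gives $\mathcal B(\mu)\le\Phi$. If equality holds and $\lambda$ is regular, then Lemmas 9 and 11(a) give $\mu_a(1\sim2)\le\xi_a$.

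Conversely, let $\hat\mu_a$ be the empirical law of $C(U_*)$ on $V_a$. Apply Lemma 12 with $R=1$ and $o$ uniform in $V_a$. The edges at $o$ are independent of $U_*-D$, and deleting them changes $\hat\mu$ by $o(1)$. So, given $U_*-D$, the partition $C(U_*)_o$ has law $\Psi(\hat\mu)_a$, up to an error that is $o(1)$ in mean.

For a partition $P$, put $\phi=\hat\mu_a(P)-\Psi(\hat\mu)_a(P)$. Then

$$\mathbb E\phi^2=\mathbb E\Big[\big(\mathbb 1\{C(U_*)_o=P\}-\Psi(\hat\mu)_a(P)\big)\,\phi\Big]\to0.$$

Since the core is closed, $F=\sum_v\big[\frac12\sum_{e\ni v}r(C_v|_{S_e})-r(C_v)\big]$. The same local description therefore gives $\mathbb E\mathcal B(\hat\mu)\to\Phi$.

Every limit law of $\hat\mu$ is thus supported on fixed points with $\mathcal B=\Phi$. For regular $\lambda$, these have $\mu_a(1\sim2)=\xi_a$ by Lemma 11(c,d). Hence $\xi_a=x_a(\lambda)$. $\square$

### 5.4 Piecing it together: Proof of Theorem 1

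For observed nodes $y$ and $z$, let $p(y,z)$ be the posterior probability that they are copies of one node. Write $p_v(i,j)=p(\pi_i(v),\pi_j(v))$. The lists $\{z\in G_j:p(y,z)\ge c\}$ have size at most $1/c$.

Suppose that no constant $c$ proves the theorem. Then along a subsequence there are $c_n\to0$ such that, in expectation, $\Omega(n)$ core triples have $p_v(i,j)\le c_n$. Pass to a further subsequence on which the law of $p_o(i,j)$ converges. By letting $c_n$ decrease more slowly, we may also assume that

$$\lim_{c\to0}\limsup_n\ \mathbb P\big(c_n<p_o(i,j)<c\big)=0.\tag{2}$$

Call $(v,i,j)$ *located* if $p_v(i,j)>c_n$. Let $J_v$ be the partition generated by the located pairs at $v$. We will show that all but $o(n)$ core triples are located, which is a contradiction. Counts of exceptions are understood in expectation.

**Lemma 13.** Fix $L$. With $o(n)$ exceptions, $(v,i,j)$ is located whenever $\pi_i(v)$ and $\pi_j(v)$ are joined by at most $L$ steps, each an observed edge or a located pair.

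*Proof.* Such a path stays within distance $L$ of $v$ in $U$. By (2), outside an arbitrarily small fraction of nodes $v$, its located pairs have $p\ge c$ and its degrees are at most $\Delta$, for suitable constants $c$ and $\Delta$.

The pairs joined by paths with these two bounds form a set of size $O(n)$ that is determined by $X$. The expected number of true pairs in this set with $p\le c_n$ is $O(nc_n)$. $\square$

In particular, at all but $o(n)$ nodes, any two indices in a class of $J_v$ form a located pair.

Now *hold out* each observed edge independently with a fixed probability $\delta$. Call an edge of $U$ *fresh* if all its copies are held out. Let $U^\circ$ consist of the edges with no copy held out.

Apply Lemma 10 to $U^\circ$, and take the union of the resulting families over all subgraphs of the retained graphs. This gives a family $\mathcal L$ that depends only on the retained graphs. Whp it has size $n^{o(n)}$ and contains $\mathcal R(U^\circ)$. The fresh edges are independent of the triple formed by $\mathcal L$, $\pi$ and the other edges.

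For $\mathcal R\in\mathcal L$, let $U_{\mathcal R}$ be $U$ with an extra edge $uv$ whenever $u\ne v$ and $\mathcal R$ relates a copy of $u$ to a copy of $v$. Each node receives at most $m^2$ extra edges.

**Lemma 14.** Whp, uniformly over $\mathcal R\in\mathcal L$, only $o(n)$ fresh edges lie on cycles of length at most $2m$ in $U_{\mathcal R}$.

*Proof.* Call a node heavy if its degree in $U$ exceeds $\Delta$. The number of edges on short cycles through heavy nodes is at most

$$O\big((\Delta+m^2)^{2m}\big)\sum_{v\text{ heavy}}\big(\deg v+m^2\big).$$

By Poisson tail bounds, this is an arbitrarily small multiple of $n$ when $\Delta$ is large.

Now fix $\Delta$ and $\mathcal R$, and expose the $O(n)$ fresh edges one at a time. Call an edge *closing* if its endpoints are already joined by a path of length at most $2m$ through nodes that are not yet heavy. Each edge is closing with conditional probability $O(1/n)$. So the probability of $\eta n$ closing edges is at most $e^{O(n)}n^{-\eta n}$, which survives a union bound over $\mathcal L$.

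Every short cycle with a fresh edge and no heavy node contains a closing edge. Each closing edge lies on boundedly many such cycles. $\square$

Given an edge $e=uv$ and a state $P$, the *class graph* of $e$ is the part of $\Gamma(U,P)$ formed by the copies of $e$. Its edges are indexed by $S_e$, so we regard its cycles as subsets of $S_e$. Cycles of length two are allowed. Couple $U_*\subseteq U$ by independent thinning.

**Lemma 15.** For all but $o(n)$ oriented edges $e=(u,v)$ of $U_*$, every cycle of the class graph of $e$ under $C(U_*-e)$ meets each class of $J_u$ in an even number of indices.

*Proof.* Suppose that along a subsequence $\varepsilon n$ edges with some mark $S$ fail. Each of them is fresh with probability $\delta^{|S|}$. By the Mecke formula and Lemma 11(d), for large $n$ at most $o_\delta(1)\delta^{|S|}n$ fresh edges of this mark have an endpoint at which $C(U_*-e)$ and $C(U^\circ)$ differ.

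Fix $\delta$ small. Then $\Omega(n)$ fresh edges have a cycle $Z$ under $C(U^\circ)$ whose intersection $A$ with some class of $J_u$ has odd size. By (2) and Lemma 13, for suitable constants $c$ and $\Delta$, we may also require that $\deg u\le\Delta$ and that $p_u(k,l)\ge c$ for distinct $k,l\in A$.

For each such choice, record the set of oriented observed copies of $e$ indexed by $A$. Let $\mathcal O$ be the family of recorded sets. Then $\mathbb E|\mathcal O|=\Omega(n)$. The bounds involving $c$ and $\Delta$ place $\mathcal O$ inside a family of size $O(n)$ that is determined by $X$.

Draw an independent posterior sample $(U',\pi')$, given $X$ and the held-out edges. Let $\mathcal O'$ be its family. By Cauchy–Schwarz,

$$\mathbb E|\mathcal O\cap\mathcal O'|\ge\frac{(\mathbb E|\mathcal O|)^2}{O(n)}=\Omega(n).\tag{3}$$

Take a set in $\mathcal O\cap\mathcal O'$, with index set $A$. It consists of copies of a fresh edge $e$ of $U$. It also lies in a cycle $Z'$ of copies of an edge $(u',v')$ of $U'$. We distinguish cases by the number of edges of $Z'$ that are true copies of $e$.

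*The number is odd.* Whp the relation $\mathcal R'=\mathcal R(U'^{\circ})$ belongs to $\mathcal L$. The cycle $Z'$ projects to a closed walk of length at most $2m$ in $U_{\mathcal R'}$ that uses $e$ an odd number of times. So $e$ lies on a short cycle. By Lemma 14, this accounts for $o(n)$ sets.

*The number is even.* Since $|A|$ is odd, some $l\in Z'\setminus A$ also indexes a true copy of $e$. Take $k\in A$. By the definition of $A$ in the sample, the pair $(\pi'_k(u'),\pi'_l(u'))$ has posterior probability at most $c_n$. Its two nodes are true copies of equal or adjacent nodes of $U$.

Given $(U,\pi)$, there are $O(n+|E(U)|)$ pairs with these two properties. By conditional independence, the sample matches each with probability at most $c_n$. Each pair accounts for boundedly many sets, so this case also gives $o(n)$ sets.

The two cases together contradict (3). $\square$

*Proof of Theorem 1.* Let $o$ be uniform. By Lemma 11(d), whp $C(U)_o=C(U_*)_o$.

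Call an edge of $U_*$ *pivotal* if deleting it changes $C(U_*)_o$. If there are at least $R$ pivotal edges, then deleting each edge with probability $1/R$ changes $C(U_*)_o$ with probability at least $1/2$. By Lemma 11(d), for large $R$ there are fewer than $R$ pivotal edges, except with arbitrarily small probability.

Let $D$ be as in Lemma 12. Say that an edge of $D$ has level $\ell$ if it joins depths $\ell-1$ and $\ell$. Some level $\ell\le R$ has no pivotal edge. Whp the conclusion of Lemma 15 holds for every edge of $D$.

Suppose that $i\sim j$ in $C(U_*)_o$. By Lemma 12 and (F3), a path $\gamma$ in $\Gamma(D,C^0)$ joins $(o,i)$ to $(o,j)$. Note that $C^0$ is trivial at depths less than $R$, since those nodes are isolated in $U_*-D$.

Let $e=(u,v)$ have level $\ell$, with $u$ nearer to $o$. Since $e$ is not pivotal, a second path $\gamma'$ joins the same endpoints and avoids all copies of $e$. The symmetric difference of $\gamma$ and $\gamma'$ has even degrees.

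Contract all edges of $\Gamma(D,C^0)$ other than the copies of $e$. By (F3) and Lemma 12 with $D'=D-e$, the result is the class graph of $e$ under $C(U_*-e)$, apart from isolated vertices. So the copies of $e$ used by $\gamma$ form an edge-disjoint union of cycles of this class graph. By Lemma 15, they meet each class of $J_u$ evenly.

Now keep only the edges of $\gamma$ at levels less than $\ell$, and view them in $\Gamma(D,J)$. By the parity just proved, the classes of $i$ and $j$ at $o$ either coincide or are the only vertices of odd degree. In both cases they are connected. The size of $D$ is tight, so Lemma 13 shows that $(o,i,j)$ is located, outside an event of probability $o(1)$.

Letting $R\to\infty$, all but $o(n)$ core triples are located. This is the required contradiction. $\square$

### 5.5 On necessary conditions: Proof of Theorem 2

Fix the pair $(1,2)$. Let $A$ be the set of $v$ with $(v,1,2)$ in the core, and let $B$ be the set of other $v$ for which the estimator finds $(v,1,2)$. Suppose that $\mathbb E|B|\ge\beta n$ along a subsequence, with $\beta>0$. Write $x=x(\lambda)$.

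Take an independent Poisson graph $U_0$ on $n$ new nodes, with every mark equal to $[m]$. Choose its mean degree so large that its giant component whp covers at least a fraction $1-\zeta$ of its nodes. Closed states are constant on the components of $U_0$, so its core is $\mathbf 1$ on the giant component.

Form $U^+$ by joining $U$ to $U_0$ with edges of mark $\{1,2\}$, at intensity $t/n$ per pair. We bound

$$g=\lim_n\frac1n\,\mathbb E\big[F(U^+)-F(U)-F(U_0)\big]$$

in two ways.

*Lower bound.* We describe the observations of $U^+$. First say which observed nodes belong to $U_0$, at cost $O(n)$. Then describe the observations of $U$ and $U_0$, together with $\mathcal R(U)$ and $\mathcal R(U_0)$, at the cost given by Lemma 10. Add the side information, at cost $o(n\log n)$.

An unordered family of $k$ edges costs $k\log n+O(n+k)$. So each new edge costs $2\log n$ if its copies are described separately. Suppose that one endpoint lies in the giant component of $U_0$.

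- If the other endpoint lies in $A$, the second copy is determined by the first.
- If it lies in $B$, the second copy is specified by a position in a list, at cost $(1-\varepsilon)\log n$.

Comparing with Lemma 10 for $U^+$ gives $g\ge t(1-\zeta)(x+\varepsilon\beta)$.

*Upper bound.* Add the new edges one at a time. Whp there are at most $2tn$ of them, so the restriction of the current core to $U$ always has score at least $F(U)-2tn$. By Lemma 11(b), it relates 1 and 2 on at most a fraction $x+o_t(1)$ of the nodes. The next edge raises $F$ only if its endpoint in $U$ is one of these. Hence $g\le t(x+o_t(1))$.

For small $\zeta$ and $t$, the two bounds are incompatible. $\square$

## 6 Conclusion

For sparse block models with positive connection constants and at regular densities, the joint core separates the nodes that can be confined to bounded lists from those that remain hidden among $n^{1-o(1)}$ candidates. Its size is the limit of any scheme for combining the graphs. Several questions remain.

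- **Single guesses.** What is the limit of $\rho_n(1)$? This requires the posterior weights within the bounded lists.
- **Polynomial-time algorithms.** Can any positive fraction of the core be located efficiently in the ER model when $\lambda_c<\lambda<1/s^2$?
- **General parameter matrices.** Does the dichotomy hold for heavy-tailed degrees, or for geometric graphs with many short cycles?

## Appendix A. The entropy of the observations: Proof of Lemma 10

We may draw the block labels independently with law $\alpha$. Under a coupling this changes $o(n)$ edges in expectation. It therefore changes $F$ by $o(n)$ and $H(X)$ by $o(n\log n)$. Put $\Phi^-=\liminf\mathbb EF(U)/n$.

**Upper bound.** Describe $\mathcal R(U)$ by $\sum_vr(C_v)$ pointers between observed nodes. For each class of glued edges, give one representative and a subset of $[m]$. The numbers of pointers and representatives add up to $\sum_e|S_e|-F(U)$. For either choice of labels, it follows that

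$$H(X)\le H(X,\mathcal R(U))\le\big(\bar en-\mathbb EF(U)+o(n)\big)\log n.\tag{4}$$

We prove below that

$$\liminf_n\frac{H(X)}{n\log n}\ge\bar e-\Phi^-.\tag{5}$$

Together, (4) and (5) give the convergence of $\mathbb EF(U)/n$ and both entropy formulas. One edge changes $F$ by at most $m$, so $\operatorname{Var}F=O(n)$ by the Poisson Poincaré inequality.

For the last assertion, note that $H(\mathcal R(U)\mid X)=o(n\log n)$. By Markov's inequality, the true relation whp has posterior probability at least $n^{-o(n)}$. There are at most $n^{o(n)}$ such relations.

**Setup for (5).** We use the following fact.

**(E)** If $Y$ has $n^{O(1)}$ values, then $H(Y\mid W)$ changes by $o(\log n)$ when we also condition on a tight discrete variable. The same holds when the law of $(Y,W)$ changes by $o(1)$ in total variation.

For the first claim, truncate the variable. For the second, condition on whether an optimal coupling succeeds.

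Write $\tau_v(A)=(\pi_k(v))_{k\in A}$ and $\tau_v=\tau_v([m])$. Fix $K_0$, and let $K$ be uniform on $\{0,\dots,K_0-1\}$. Let $X_n$ consist of the graphs together with $K,\tau_1,\dots,\tau_K$. Define $X_n^-$ in the same way on $n$ nodes, but with intensities $\lambda_{ab}(S)/(n+1)$. For a uniform node $u$, put

$$\eta_b(S)=H\big(\tau_u(S)\mid X_n^-,\ u\in V_b\big).$$

We estimate the increments of $a_n=H(X_n,\tau_n)$, which differs from $H(X)$ by $O(K_0\log n)$.

**Adding a node.** Generate the edges of node $n+1$ from a Poisson number $d$ of independent uniform endpoints $u_1,\dots,u_d$. Give them marks $S_1,\dots,S_d$, possibly empty, whose laws depend on the blocks. Let $Z$ record $d$, the blocks involved and the marks. It has bounded entropy.

Remove the copies of node $n+1$ and relabel the other nodes in order. This shows that

$$a_{n+1}=H(X_n^-)+m\log n+H\big(\tau_{u_1}(S_1),\dots,\tau_{u_d}(S_d)\mid X_n^-,Z\big)+O(1).$$

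Let $b_k$ be the entropy of $\tau_{k+1}$ given the graphs and $\tau_1,\dots,\tau_k$. By exchangeability, $b_k$ decreases in $k$ and lies in $[0,m\log n]$. So $\mathbb E(b_K-b_{K+j})\le jm\log n/K_0$.

For fixed $d$, it follows that the sum of the entropies of $\tau_{u_1},\dots,\tau_{u_d}$ given $X_n^-$ exceeds their joint entropy by at most $(d^2m/K_0+o(1))\log n$. By (E), this remains true given $Z$. The excess cannot grow when each variable is replaced by a function of it. Using (E) again and averaging over $Z$,

$$a_{n+1}\ge H(X_n^-)+m\log n+\sum_{a,b,S}\alpha_a\alpha_b\lambda_{ab}(S)\,\eta_b(S)-\big(O(1/K_0)+o(1)\big)\log n.\tag{6}$$

**Adding edges.** We pass from $X_n^-$ to $X_n$ by adding a Poisson number of edges. Orient them at random. The expected number with blocks $(a,b)$ and mark $S$ tends to $\frac12\alpha_a\alpha_b\lambda_{ab}(S)$. Condition on their blocks and marks, at a cost of $O(1)$ in entropy, and add them in turn.

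An edge $e=(u,v)$ changes the entropy by $H(Y\mid\text{before})-H(Y\mid\text{after})$, where $Y=(\tau_u(S),\tau_v(S))$. Adding boundedly many other random edges changes the law of the graph by $o(1)$ in total variation. By (E), the change is therefore at most

$$\eta_a(S)+\eta_b(S)-\theta_{ab}(S)+o(\log n).$$

Here $\theta_{ab}(S)=H(\tau_u(S)\mid X_n+e)$, where $X_n+e$ is the observation after a random edge with these blocks and this mark has been added. Each change is $O(\log n)$, so we may average over the number of edges. Combining with (6), the terms $\eta$ cancel:

$$a_{n+1}-a_n\ge m\log n-H(\tau_o\mid X_n)+\tfrac12\sum_{a,b,S}\alpha_a\alpha_b\lambda_{ab}(S)\,\theta_{ab}(S)-\big(O(1/K_0)+o(1)\big)\log n.\tag{7}$$

**Passing to a field.** Take any subsequence. Choose a further subsequence along which

$$h^R(\mathbf t)(A)=\lim_n\frac{H\big(\tau_o(A)\mid X_n,\ \text{the $R$-ball of $o$ is }\mathbf t\big)}{\log n}$$

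exists for every $R$, every $A$ and every possible ball $\mathbf t$ of $T$, with its blocks and marks.

Each $h^R(\mathbf t)$ is monotone and submodular. It equals one on singletons, because given $(U,\pi)$ the node $o$ is uniform over a set that whp has size $\Omega(n)$. By (E), $h^R$ is a bounded martingale in $R$. Let $h$ be its limit.

Now add a random edge $e=(u,v)$ as above. By the Mecke formula, given the $R$-ball of $u$ with $e$ distinguished, $(U+e,\pi,u)$ has the law of $(U,\pi,o)$ given the same ball. Fix a neighborhood $\mathbf t$ of the oriented edge. Using (E) and letting $R\to\infty$, we obtain

$$\frac{H(\tau_u(A)\mid X_n+e,\ \mathbf t)}{\log n}\to\mathbb E\big[h(T,u)(A)\mid\mathbf t\big],$$

where $T$ is now rooted at the edge. The same holds for $v$.

If $A\subseteq S_e$, then given the graphs, $\tau_u(A)$ and $\tau_v(A)$ determine each other up to their positions in adjacency lists. These positions are tight. So the two limits agree for every $\mathbf t$, and $h$ is a field.

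Along this subsequence, the right side of (7), divided by $\log n$, therefore tends to

$$m+\mathbb E\Big[\tfrac12\sum_{e\ni o}h(S_e)-h([m])\Big]-O(1/K_0)=\bar e-\mathrm{val}(h)-O(1/K_0).$$

Lemma 9 with $t=0$ gives $\mathrm{val}(h)\le\Phi^-$. The subsequence was arbitrary, so

$$\liminf_n\frac{a_{n+1}-a_n}{\log n}\ge\bar e-\Phi^--O(1/K_0).$$

Summing over $n$ and letting $K_0\to\infty$ proves (5). $\square$

## Appendix B. On transitive closure: Proof of Theorem 5

**(a)** By Theorem 3, whp there are $\Omega(n^4)$ quadruples of distinct nodes $(v,u,w,w')$ such that $v$ and $u$ are isolated, and $(w,1,3)$ and $(w',2,3)$ are in the core. Add edges $vu$, $uw$ and $uw'$ with marks $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$.

The core is monotone and closed, so it now contains $(v,1,2)$. The graph $\mathcal H(v)$ has no edges. The addition multiplies the probability of the configuration by $\Theta(n^{-3})$, and afterwards $v$ determines the quadruple. So the expected number of such $v$ is $\Omega(n)$.

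**(b) Lower bound.** Let $\mu$ be a fixed point and put $z=\max_{i\ne j}\mu(i\sim j)$. A relation at the root requires either one child that supplies it or two children that supply nontrivial partitions. Hence $z\le\lambda s^2z+\big(\binom m2\lambda s^2z\big)^2$. When $\lambda s^2<1$, this gives

$$z=0\quad\text{or}\quad z\ge(1-\lambda s^2)\tbinom m2^{-2}.\tag{8}$$

Put $\lambda_0=1/\big(s(1-(1-s)^{m-1})\big)$. For $m\ge3$ we have $\lambda_0s^2<1$. The probability $y_i$ that $i$ is not a singleton satisfies $y_i\le1-e^{-\lambda y_i/\lambda_0}$. So $z\le\max_iy_i$ tends to zero as $\lambda\downarrow\lambda_0$, uniformly over fixed points. By (8), the only fixed point slightly above $\lambda_0$ is trivial. Since $\Phi$ is nondecreasing, $\lambda_c>\lambda_0$.

**Upper bound.** The function $\Phi$ is continuous in $\lambda$, because one edge changes $F$ by at most $m$. It is also nondecreasing in $m$. It therefore suffices to show that $\Phi>0$ when $m=3$ and $\lambda s^2=1$.

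For exchangeable $\mu$, put $t=\mu(1\sim2)$ and $b=s\,\mu(\mathbf 1)$. The children supply the partition $\mathbf 1$ at rate $b$, and each single pair at rate $t-b$. The fixed-point equations are

$$t=1-2e^{b-2t}+e^{2b-3t},\qquad b/s=1-3e^{b-2t}+2e^{2b-3t}.$$

Conversely, every solution with $0\le b\le t$ gives a fixed point.

At a fixed point, the Mecke formula gives $\mathcal B=\frac\lambda2\mathbb E\,r(M|_S\vee M'|_S)-\mathbb E\,r(M)$, with $M$ and $M'$ independent of law $\mu$. This equals

$$\psi(t,b)=3t-b-2+3e^{b-2t}-e^{2b-3t}-\tfrac32t^2+\frac{b^2}{2s}.$$

The two fixed-point equations say exactly that $\nabla\psi=0$.

For $t>0$ and $0\le b\le t$, we have $\partial_b^2\psi\ge1/s-1>0$. Also, $\partial_b\psi$ is negative at $b=0$ and positive at $b=t$. So $\psi(t,\cdot)$ has a unique interior minimizer $b(t)$.

The root has partition $\mathbf 1$ only if a child supplies $\mathbf 1$ or two different pairs are supplied. The second equation thus gives $b/s\le b+3t^2$, so $b(t)=O(t^2)$. Consequently

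$$\frac{d}{dt}\psi(t,b(t))=3\big(1-2e^{b-2t}+e^{2b-3t}-t\big)=\tfrac32t^2+O(t^3).$$

Thus $\psi(t,b(t))$ is positive for small $t$. It tends to $-\infty$ as $t\to\infty$, since it is at most $\psi(t,0)$. Its maximum is therefore a critical point of $\psi$ with positive value, and $\Phi>0$.

**The jump.** For regular $\lambda<\lambda_c$ and small $t$, the graph $U^{a,t}$ lies inside a model with $\Phi=0$. So $x(\lambda)=0$ by Lemma 11(a).

Fix $\lambda_1\in(\lambda_c,1/s^2)$. For $\lambda_c<\lambda\le\lambda_1$ the maximizers are nontrivial. By (8) and symmetry, $x(\lambda)\ge x_0:=(1-\lambda_1s^2)\binom m2^{-2}$. Monotonicity of the core extends this bound to all larger regular $\lambda$. $\square$
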